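# Constructive Solution of the Inverse Convex Optimal Control Problem for Lipschitz Control Laws

Claude

*Autonomous unpublished manuscript*

**Abstract** Inverse parametric programming represents any continuous piecewise affine control law as the optimizer of a static convex problem, in which the dynamics play no role. This paper determines which Lipschitz control laws of a linear system minimize a convex cost accumulated along the actual trajectories. For a discrete-time system on an invariant polytope, the *convex core* is the limit obtained by repeatedly applying the closed loop and taking convex hulls. We prove that a Lipschitz law is the unique infinite-horizon optimal law for some nonnegative, jointly convex, undiscounted stage cost if and only if it is affine on its convex core. For regulation to an interior origin, the cost can be chosen positive definite if and only if the closed loop has a convex Lyapunov function, and this equivalence also holds in continuous time. In discrete time, a continuous piecewise affine law with such a Lyapunov function is optimal for a problem with linear constraints whose stage cost is a power of one auxiliary variable. If the law is also linear near the origin, it is exactly a soft-constrained linear quadratic regulator.

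**Keywords** Inverse optimality · Convex liftings · Convex Lyapunov functions · Piecewise affine functions · Model predictive control

## 1 Introduction

Constrained control of linear systems relies on convex optimization. A stage cost and a constraint set are selected, and the control law is obtained by minimizing the cost accumulated over a horizon. For a finite horizon, linear constraints and a linear or quadratic cost, this law is piecewise affine (PWA) [1], and conditions for its stability are well established [2].

The inverse problem asks which control laws can arise in this way. Baes, Diehl and Necoara [3] showed that every continuous law solves a parametric convex program. Hempel, Goulart and Lygeros [4] gave a construction for continuous PWA laws. Nguyen, Olaru, Rodriguez-Ayerbe, Hovd and Necoara [5] used convex liftings to reduce the number of auxiliary variables to one, and deduced that every continuous PWA law solves an optimal control problem of horizon two.

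As Remark 6.1 of [5] explains, the second input of that problem is artificial: it stores the lifting and is never applied. The construction works equally well for destabilizing laws. It therefore leaves open the convex counterpart of Kalman's question [6]: *when are the closed-loop trajectories of a given law optimal for one convex stage cost, charged at every step?*

Partial answers are known. Every stabilizing *linear* law is optimal for a positive definite quadratic cost with a cross term [7, 8]. Nonlinear laws can be made optimal by building the cost from a Lyapunov function [9–11], but the resulting cost is generally not convex. Particular families of convex costs with explicit nonlinear optimal laws are constructed in [12]. In economic dynamics, every Lipschitz law is known to solve a convex problem when the future is discounted heavily enough [13, 14]. Mitra and Sorger [14] also give conditions on a *pair* consisting of a law and a candidate value function. To our knowledge, no necessary and sufficient condition on a nonlinear law alone was available for the undiscounted problem.

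This paper provides such a condition. Its main result is the following: *a Lipschitz control law of a discrete-time linear system, defined on an invariant polytope, is the unique optimal law for some nonnegative convex stage cost if and only if it is affine on the largest compact convex set that equals the convex hull of its own closed-loop image* (Theorem 5.1). Throughout, costs are jointly convex and may couple the state and the input.

For regulation to an origin in the interior of the state set, the further contributions are:

1. A Lipschitz law is optimal for a positive definite convex cost exactly when it has a convex Lyapunov function, in discrete and in continuous time (Corollary 5.1, Theorem 5.2).
2. For a continuous PWA law in discrete time with such a Lyapunov function, linear constraints and one auxiliary variable $z$ per stage suffice, with stage cost $z^q$ (Theorem 6.1).
3. If that law is linear near the origin, it is optimal both for a convex PWA cost and for a soft-constrained linear quadratic regulator (LQR) problem (Corollary 6.1).

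The key concept is a *dynamic lifting*: a convex function whose gap above its tangent planes does not increase along any pair of closed-loop trajectories. We construct one for every Lipschitz law by adding liftings that are flat on a nested sequence of convex sets.

## 2 Notation and Definitions

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the 1-norm, $t_+:=\max\{t,0\}$, and $\mathbf 1$ for a vector of ones. The Euclidean distance to a set $\mathcal S$ is $d_{\mathcal S}$. PWA functions are continuous and have finitely many polyhedral pieces. A function is *positive definite* if it vanishes at the origin and is positive elsewhere. The Bregman gap of a differentiable function $W$ is

$$D_W(y,x):=W(y)-W(x)-\nabla W(x)^\top(y-x).$$

It is linear in $W$, and nonnegative when $W$ is convex.

Except in Subsection 5.2, we consider the system

$$x_{k+1}=Ax_k+Bu_k,\qquad x_k\in\mathcal X,\quad u_k\in\mathbb R^m, \tag{1}$$

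where $\mathcal X\subset\mathbb R^n$ is a full-dimensional polytope. A *trajectory* is a sequence satisfying (1). Its pairs $(x_k,u_k)$ belong to the convex set

$$\mathcal Z:=\{(x,u): x\in\mathcal X,\ Ax+Bu\in\mathcal X\}.$$

**Definition 2.1** A *control law* is a continuous map $\kappa:\mathcal X\to\mathbb R^m$ whose closed loop $F(x):=Ax+B\kappa(x)$ maps $\mathcal X$ into itself. Its *convex core* is

$$\mathcal C:=\bigcap_{k\ge0}\mathcal C_k,\qquad \mathcal C_0:=\mathcal X,\qquad \mathcal C_{k+1}:=\operatorname{conv}F(\mathcal C_k). \tag{2}$$

**Definition 2.2** Let $0\in\mathcal X$ and $\kappa(0)=0$. A *convex Lyapunov function* is a continuous, convex, positive definite function $W:\mathcal X\to\mathbb R$ with $W(F(x))<W(x)$ for all $x\ne0$.

The sets $\mathcal C_k$ are nonempty, compact, convex and decreasing. Hence $\mathcal C\neq\emptyset$, and every neighborhood of $\mathcal C$ contains $\mathcal C_k$ for all large $k$. If $\kappa$ is PWA, each $\mathcal C_k$ is a polytope.

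**Proposition 2.1** *The core satisfies $\mathcal C=\operatorname{conv}F(\mathcal C)$, and it contains every $\mathcal S\subseteq\mathcal X$ with $\mathcal S\subseteq\operatorname{conv}F(\mathcal S)$.*

*Proof:* We have $\operatorname{conv}F(\mathcal C)\subseteq\mathcal C_{k+1}$ for all $k$. Conversely, let $y\in\mathcal C$. By Carathéodory's theorem, for each $k$ the point $y$ is a convex combination of the images of $n+1$ points of $\mathcal C_k$. Along a subsequence the weights converge and the points converge to points of $\mathcal C$. Thus $y\in\operatorname{conv}F(\mathcal C)$. Finally, $\mathcal S\subseteq\mathcal C_k$ for all $k$ by induction. □

## 3 Problem Statement

### 3.1 Convex Optimal Control Problems

A *convex stage cost* is a lower semicontinuous convex function $\ell:\mathbb R^{n+m}\to[0,+\infty]$. Infinite values allow arbitrary closed convex constraints on $(x,u)$. The associated problem and its value function are

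$$V(x):=\inf\Big\{\sum_{k=0}^\infty\ell(x_k,u_k)\ :\ (1)\text{ holds},\ x_0=x\Big\}. \tag{3}$$

Convex combinations of trajectories are trajectories, so $V$ is convex.

**Definition 3.1** A control law is *optimal for $\ell$ at $x$* if its closed-loop trajectory from $x$ has finite cost and every other trajectory from $x$ has a strictly larger cost. It is *optimal for $\ell$* if this holds at every $x\in\mathcal X$.

Uniqueness is part of the definition, since otherwise $\ell=0$ would serve for every law. Optimality will be verified by the usual dynamic programming argument.

**Lemma 3.1** *Let $\ell$ be a real-valued convex stage cost and let $V:\mathcal X\to\mathbb R$ be bounded. Suppose that the residual*

$$R(x,u):=\ell(x,u)+V(Ax+Bu)-V(x)$$

*is nonnegative on $\mathcal Z$ and vanishes exactly when $u=\kappa(x)$. Suppose also that $V(x_k)\to0$ along every trajectory of finite cost. Then $\kappa$ is optimal for $\ell$, with value function $V$.*

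*Proof:* Along any trajectory,

$$\sum_{k<N}\ell(x_k,u_k)+V(x_N)=V(x_0)+\sum_{k<N}R(x_k,u_k). \tag{4}$$

The closed-loop cost is therefore finite. Every finite cost equals $V(x_0)+\sum_kR(x_k,u_k)$, which proves the claim. □

If $\ell$ is positive definite, convexity implies that trajectories of finite cost tend to the origin. The last hypothesis then holds for every continuous $V$ with $V(0)=0$.

### 3.2 Inverse Convex Optimal Control Problems

**Problem statement:** Given the system (1) and a control law $\kappa$, determine whether $\kappa$ is optimal for some convex stage cost, and construct such a cost when it exists. For a PWA law, the cost should be described by finitely many linear inequalities and a simple objective.

## 4 Constructive Lifting Based Approach

### 4.1 Existing Results on Value Functions

Mitra and Sorger [14] study concave maximization with a discount factor $\delta\in(0,1)$. In our sign convention, and for a differentiable function $V$, their conditions on the pair $(F,V)$ are versions of

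$$\delta\,D_V(F(y),F(x))\le D_V(y,x).$$

The use of this inequality, and the recovery of a cost from it as an envelope of tangent planes, are due to them. Related comparisons of optimal trajectories with their averages give restrictions on the discount factor in [15, 16].

If $F$ has Lipschitz constant $L$, the choice $V(x)=|x|^2$ satisfies the inequality for $\delta\le L^{-2}$. Here $\delta=1$ and $L$ is arbitrary, so the main task is to find $V$. We put

$$\Delta_V(y,x):=D_V(y,x)-D_V(F(y),F(x)).$$

**Definition 4.1** A *dynamic lifting* of $\kappa$ is a convex $C^1$ function $V:\mathbb R^n\to[0,\infty)$ that vanishes on $\mathcal C$ and satisfies $\Delta_V\ge0$ on $\mathcal X\times\mathcal X$, with $\Delta_V(y,x)=0$ only if $x=y$ or $x,y\in\mathcal C$.

### 4.2 Construction of Dynamic Liftings

Let $\mathcal L(\mathcal S)$ be the set of nonnegative convex functions on $\mathbb R^n$ that have a locally Lipschitz gradient and vanish on a neighborhood of $\mathcal S$.

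**Lemma 4.1** *Let $\mathcal S\subseteq\mathcal X$ be nonempty, compact and convex, and let $\delta>0$. There is $W\in\mathcal L(\mathcal S)$ such that $D_W(y,x)\ge|y-x|^2$ for all $x,y\in\mathcal X$ with $\max\{d_{\mathcal S}(x),d_{\mathcal S}(y)\}\ge\delta$.*

*Proof:* Put $\varepsilon:=\delta^2/4$ and choose $\eta>0$ with $\eta|x|^2\le\varepsilon$ on $\mathcal X$. The function

$$\theta(x):=d_{\mathcal S}(x)^2+\eta|x|^2-2\varepsilon$$

is convex, has a Lipschitz gradient and satisfies $D_\theta(y,x)\ge\eta|y-x|^2$. Moreover, $\theta\le-\varepsilon$ on $\mathcal S$, and $\theta\ge2\varepsilon$ where $d_{\mathcal S}\ge\delta$. Thus $W:=(\theta_+)^2\in\mathcal L(\mathcal S)$. With $s:=\theta(x)$ and $t:=\theta(y)$,

$$D_W(y,x)=t_+^2-s_+^2-2s_+(t-s)+2s_+D_\theta(y,x)\ge(t_+-s_+)^2+2\eta s_+|y-x|^2 .$$

If $s\ge\varepsilon$, the second term is at least $2\eta\varepsilon|y-x|^2$. If $s<\varepsilon$, then $d_{\mathcal S}(x)<\delta$, so $t\ge2\varepsilon$ and the first term is at least $\varepsilon^2$. Since $\mathcal X$ is bounded, a positive multiple of $W$ has the required property. □

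**Theorem 4.1** *Every Lipschitz control law has a dynamic lifting.*

*Proof:* Fix $\delta>0$ and apply Lemma 4.1 to $(\mathcal C,\delta)$. The resulting function vanishes near $\mathcal C$, so it belongs to $\mathcal L(\mathcal C_T)$ for some $T\ge1$. Call it $W_T$. For $k=T-1,\dots,0$ we construct $W_k\in\mathcal L(\mathcal C_k)$ such that

$$D_{W_{k+1}}(F(y),F(x))\le D_{W_k}(y,x)\qquad\text{for all }x,y\in\mathcal X. \tag{5}$$

Suppose $W_{k+1}$ is given. Since $F(\mathcal C_k)\subseteq\mathcal C_{k+1}$, there is $\delta_k>0$ such that $W_{k+1}$ vanishes near $F(x)$ whenever $x\in\mathcal X$ and $d_{\mathcal C_k}(x)<\delta_k$. The left side of (5) is therefore zero when both points are at distance less than $\delta_k$ from $\mathcal C_k$.

For all pairs, the left side is at most $M_k|y-x|^2$ for some $M_k>0$, because $F$ and $\nabla W_{k+1}$ are Lipschitz on $\mathcal X$. Hence (5) holds if $W_k$ is $M_k$ times the function that Lemma 4.1 gives for $(\mathcal C_k,\delta_k)$.

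Set $U:=W_1+\dots+W_T\in\mathcal L(\mathcal C)$. As $W_0$ vanishes near $\mathcal X$, summing (5) yields

$$\Delta_U(y,x)\ge\sum_{k=1}^T\big(D_{W_k}(y,x)-D_{W_{k-1}}(y,x)\big)=D_{W_T}(y,x).$$

Thus $\Delta_U\ge0$, and $\Delta_U(y,x)\ge|y-x|^2$ if $x$ or $y$ is at distance at least $\delta$ from $\mathcal C$.

Let $U_j$ be this function for $\delta=1/j$. Choose $c_j>0$ with $c_j(U_j+|\nabla U_j|)\le2^{-j}$ on $\{|x|\le j\}$. The series $V:=\sum_jc_jU_j$ and its gradient converge locally uniformly. Therefore $\Delta_V=\sum_jc_j\Delta_{U_j}$, and $V$ is a dynamic lifting. □

The following lemma will turn the strict positivity of $\Delta_V$ into a convex penalty.

**Lemma 4.2** *Let $\Delta,\sigma$ be continuous nonnegative functions on a compact set, with $\sigma=0$ wherever $\Delta=0$. There is a convex nondecreasing $\omega:[0,\infty)\to[0,\infty)$, vanishing exactly at $0$, such that $\omega\circ\sigma\le\Delta$.*

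*Proof:* By compactness, there are $a_j\in(0,1]$ with $a_j\sigma\le\Delta$ on $\{\sigma\ge1/j\}$. Take $\omega(t):=\sum_{j\ge1}2^{-j}a_j(t-1/j)_+$. □

## 5 Solution to Inverse Convex Optimal Control Problems

### 5.1 Discrete-Time Systems

**Theorem 5.1** *Let $\kappa$ be a control law on the polytope $\mathcal X$, with convex core $\mathcal C$.*

1. *If $\kappa$ is optimal for a convex stage cost, then the value function is continuous and vanishes on $\mathcal C$, and $\kappa$ is affine on $\mathcal C$.*
2. *If $\kappa$ is Lipschitz and affine on $\mathcal C$, then it is optimal for a real-valued convex stage cost. Any dynamic lifting can be prescribed as the value function.*

*Proof:* 1. The function $V(x)=\sum_k\ell(F^k(x),\kappa(F^k(x)))$ is lower semicontinuous, as a sum of nonnegative lower semicontinuous functions. A finite convex function on a polytope is upper semicontinuous there [17, Theorem 10.2]. Hence $V$ is continuous. The functions $V\circ F^k$ are tails of a convergent series and decrease to zero. By Dini's theorem they do so uniformly.

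We use the following consequence of uniqueness.

(∗) If $y=\sum_i\alpha_iy_i$ is a convex combination of points of $\mathcal X$ and $V(y)=\sum_i\alpha_iV(y_i)$, then the closed-loop trajectory from $y$ is the same combination of the closed-loop trajectories from the $y_i$.

Indeed, the combined trajectory starts at $y$ and costs at most $V(y)$.

Let $v:=\max_{\mathcal C}V$. We show by induction that for every $k$ there is $y\in\mathcal C$ with $V(F^k(y))=v$. This is clear for $k=0$. Given such a $y$, we have $v\ge V(y)\ge V(F^k(y))=v$. By Proposition 2.1, $y=\sum_i\alpha_iF(w_i)$ is a convex combination with $w_i\in\mathcal C$ and $\alpha_i>0$. Then

$$v=V(y)\le\sum_i\alpha_iV(F(w_i))\le v.$$

By (∗), $F^k(y)=\sum_i\alpha_iF^{k+1}(w_i)$. Consequently,

$$v=V(F^k(y))\le\sum_i\alpha_iV(F^{k+1}(w_i))\le v,$$

so $V(F^{k+1}(w_1))=v$. This completes the induction.

Uniform convergence now forces $v=0$. Thus (∗) applies to all convex combinations in $\mathcal C$. Comparing the first inputs shows that $\kappa$ is affine on $\mathcal C$.

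2. Let $V$ be a dynamic lifting, which exists by Theorem 4.1. Choose a matrix $K$ with $\kappa(x)-\kappa(w)=K(x-w)$ for $x,w\in\mathcal C$. For $w\in\mathcal X$, define

$$\tau_w(x):=V(w)+\nabla V(w)^\top(x-w),$$

$$\sigma_w(x,u):=|u-\kappa(w)-K(x-w)|+\big(d_{\mathcal C}(x)-d_{\mathcal C}(w)\big)_+ .$$

Each $\sigma_w$ is convex, and $\sigma_w(x,\kappa(x))=0$ if $x=w$ or $x,w\in\mathcal C$. Lemma 4.2 gives $\omega$ with

$$\omega\big(\sigma_w(x,\kappa(x))\big)\le\Delta_V(x,w)\qquad\text{for }x,w\in\mathcal X.$$

Define the real-valued convex function

$$\ell(x,u):=\max_{w\in\mathcal X}\Big\{\tau_w(x)-\tau_{F(w)}(Ax+Bu)+\omega\big(\sigma_w(x,u)\big)\Big\}. \tag{6}$$

Taking $w=x$ shows that, on $\mathcal Z$,

$$\ell(x,u)+V(Ax+Bu)-V(x)\ge\omega(|u-\kappa(x)|). \tag{7}$$

For $u=\kappa(x)$, the expression in braces in (6) equals

$$V(x)-V(F(x))-\Delta_V(x,w)+\omega\big(\sigma_w(x,\kappa(x))\big),$$

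which is at most $V(x)-V(F(x))$. Hence (7) is an equality at $u=\kappa(x)$.

Finally, let $w\in\mathcal C$. Since $V$ attains its minimum $0$ at $w$ and at $F(w)$, we have $\tau_w=\tau_{F(w)}=0$. Therefore

$$\ell(x,u)\ge\omega\big(|u-\kappa(w)-K(x-w)|+d_{\mathcal C}(x)\big)\ge0. \tag{8}$$

Along a trajectory of finite cost, $d_{\mathcal C}(x_k)\to0$, and thus $V(x_k)\to0$. Lemma 3.1 applies. □

Theorem 5.1 assumes no stability property, so it also covers closed loops with several equilibria or with persistent oscillations. For regulation to a point it takes the following form.

**Corollary 5.1** *Let $\kappa$ be a Lipschitz control law with $0\in\mathcal X$ and $\kappa(0)=0$. The following are equivalent:*

1. *$\kappa$ is optimal for a positive definite convex stage cost;*
2. *the closed loop has a convex Lyapunov function;*
3. *$\mathcal C=\{0\}$.*

*Proof:* Under 1, the value function is a convex Lyapunov function, its continuity being given by Theorem 5.1.

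Let $W$ be as in 2. Since $\mathcal C=\operatorname{conv}F(\mathcal C)$, the maximum of $W$ on $\mathcal C$ is attained at some $F(x)$ with $x\in\mathcal C$. Then $W(F(x))\ge W(x)$, so $x=0$. The maximum is zero, which gives 3.

Under 3, use (6) with $K=0$. Then $\ell(0,0)=0$, and (8) gives $\ell(x,u)\ge\omega(|x|+|u|)$. □

*Remark 5.1* By (4), the cost (6) with terminal cost $V$ reproduces $\kappa$ for every finite horizon. All predicted inputs are then the inputs that the closed loop actually applies.

### 5.2 Continuous-Time Systems

In this subsection the system is $\dot x=Ax+Bu$, and $\mathcal X$ is any compact convex set with $0\in\operatorname{int}\mathcal X$. Trajectories have locally integrable inputs and remain in $\mathcal X$. Their cost is $\int_0^\infty\ell(x,u)\,dt$. Optimality is understood as in Definition 3.1, with inputs identified when they agree almost everywhere.

A *convex Lyapunov function* is now a continuous, convex, positive definite $W:\mathcal X\to\mathbb R$ such that, for some continuous positive definite $g$, all closed-loop solutions satisfy

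$$W(x(t))+\int_0^tg(x(s))\,ds\le W(x(0)),\qquad t\ge0. \tag{9}$$

**Theorem 5.2** *Let $\kappa$ be Lipschitz with $\kappa(0)=0$, and let $\mathcal X$ be positively invariant for $\dot x=f(x):=Ax+B\kappa(x)$. Then $\kappa$ is optimal for a real-valued, positive definite convex cost if and only if the closed loop has a convex Lyapunov function.*

*Proof: Necessity.* The value function $V$ is finite, convex and positive definite. It satisfies (9) with equality for $g(x):=\ell(x,\kappa(x))$. Closed-loop solutions have bounded velocity and finite cost, so they tend to zero and enter $\operatorname{int}\mathcal X$, where $V$ is continuous. Equality in (9) and continuous dependence on the initial state then give continuity on all of $\mathcal X$.

*Sufficiency, Step 1: smoothing.* Fix a small $\delta>0$. We construct a function $\theta$, smooth near $\mathcal X$, and constants $a,\eta>0$, such that on $\mathcal X$

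$$D_\theta(y,x)\ge\eta|y-x|^2,\qquad \theta(0)<0,\qquad \theta(x)>0\ \text{ if }|x|\ge\delta,$$

$$b(x):=-\nabla\theta(x)^\top f(x)\ge a\quad\text{if }\theta(x)\ge0 .$$

Choose $r_0>0$ with $\{|z|\le2r_0\}\subset\operatorname{int}\mathcal X$, and a smooth probability density $\chi$ supported in $\{|z|\le r_0\}$. Put

$$W_\eta(x):=\int W(x')\chi(z)\,dz,\qquad x':=(1-\eta)x+\eta z .$$

This function is smooth and convex near $\mathcal X$, and it tends uniformly to $W$ on $\mathcal X$ as $\eta\to0$.

At almost every $x'$, the function $W$ is differentiable and (9) gives $\nabla W(x')^\top f(x')\le-g(x')$. The ball of radius $\eta r_0$ about $x'$ lies in $\mathcal X$. Convexity therefore gives $\eta r_0|\nabla W(x')|\le\mu(\eta r_0)$, where $\mu$ is the modulus of continuity of $W$. Since $|f(x)-f(x')|=O(\eta)$, it follows that

$$\nabla W_\eta(x)^\top f(x)\le-g(x)+o(1)$$

uniformly on $\mathcal X$. Let $2c$ be the minimum of $W$ on $\{x\in\mathcal X:|x|\ge\delta\}$, and set $\theta:=W_\eta+\eta|x|^2-c$. For small $\eta$, the set $\{\theta\ge0\}$ lies in $\{W\ge c/2\}$, where $g$ has a positive minimum. All the required properties follow.

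*Step 2: lifting.* For a $C^2$ function $U$, the rate of decrease of $D_U$ along two closed-loop solutions is

$$\Gamma_U(y,x):=(y-x)^\top\nabla^2U(x)f(x)-\big(\nabla U(y)-\nabla U(x)\big)^\top f(y).$$

Write $r:=|y-x|$, $s:=\theta(x)$ and $t:=\theta(y)$. Since $\theta$ is smooth and $f$ is Lipschitz, there is $M$ with $|\Gamma_\theta(y,x)|\le Mr^2$ and $|b(y)-b(x)|\le Mr$ on $\mathcal X$.

For $q\ge2$, let $U:=(\theta_+)^{q+1}/(q+1)$ and $\psi(t):=t_+^q$. The identity $\nabla\theta(x)^\top(y-x)=t-s-D_\theta(y,x)$ gives

$$\Gamma_U=\big(\psi(t)-\psi(s)\big)b(y)-\psi'(s)(t-s)b(x)+\psi'(s)D_\theta(y,x)\,b(x)+\psi(s)\Gamma_\theta .$$

If $s\le0$, this equals $\psi(t)b(y)$, which is nonnegative, and positive when $t>0$.

If $s>0$, put $\zeta:=(t_+/s)^{q/2}-1$. Then $\psi(t)/\psi(s)-1=\zeta^2+2\zeta$, and Bernoulli's inequality gives $q(t/s-1)\le2\zeta$. Hence

$$\frac{\Gamma_U}{\psi(s)}\ge\zeta^2b(y)+2\zeta\big(b(y)-b(x)\big)+\Big(\frac{q\eta a}{\max_{\mathcal X}\theta}-M\Big)r^2 .$$

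For $t>0$, the sum of the first two terms is at least $a\zeta^2-2M|\zeta|r\ge-M^2r^2/a$. For $t\le0$ we have $\zeta=-1$, and that sum is $2b(x)-b(y)\ge a-Mr\ge-M^2r^2/a$. Thus $\Gamma_U\ge\psi(s)r^2$ for sufficiently large $q$.

We conclude that $\Gamma_U\ge0$, with strict inequality when $x\ne y$ and $\max\{|x|,|y|\}\ge\delta$. Sum these functions $U$ over a sequence $\delta\to0$, with positive weights small enough that the series and its first two derivatives converge uniformly on $\mathcal X$. The sum $V$ is nonnegative and vanishes at $0$ together with these derivatives. The function $\Gamma_V$ is continuous, and positive off the diagonal.

*Step 3: the cost.* By Lemma 4.2, choose $\omega$ with $\omega(|x-w|+|\kappa(x)-\kappa(w)|)\le\Gamma_V(x,w)$. Define the real-valued convex function

$$\ell(x,u):=\max_{w\in\mathcal X}\Big\{\omega\big(|x-w|+|u-\kappa(w)|\big)-(x-w)^\top\nabla^2V(w)f(w)-\nabla V(w)^\top(Ax+Bu)\Big\}.$$

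The choices $w=0$ and, for $x\in\mathcal X$, $w=x$ give

$$\ell(x,u)\ge\omega(|x|+|u|),\qquad \ell(x,u)+\nabla V(x)^\top(Ax+Bu)\ge\omega(|u-\kappa(x)|).$$

At $u=\kappa(x)$, the last two terms in braces add up to $-\Gamma_V(x,w)-\nabla V(x)^\top f(x)$. The second inequality is therefore an equality there, and in particular $\ell(0,0)=0$.

By integration, the closed loop costs at most $V(x(0))$. Any trajectory of finite cost satisfies $x(t_j)\to0$ for some $t_j\to\infty$, so it costs at least

$$V(x(0))+\int_0^\infty\omega(|u-\kappa(x)|)\,dt .$$

Since $f$ is Lipschitz, only the closed-loop trajectory makes this integral vanish. □

## 6 Applications to Linear Optimal Control

We return to discrete time. The cost (6) is a maximum over infinitely many functions. For PWA laws it can be replaced by a finitely described one.

**Assumption 6.1** *The control law $\kappa$ is PWA, $0\in\operatorname{int}\mathcal X$, and $\kappa(0)=0$.*

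In this section, Lipschitz constants and the closed balls $\mathcal B_r$ about the origin refer to the 1-norm. We write $d_k$ for the 1-norm distance to the polytope $\mathcal C_k$, which is a convex PWA function. We also write $e:=\|u-\kappa(x)\|$.

### 6.1 General Piecewise Affine Laws

A *static lifting* of $\kappa$ is a convex PWA function $\lambda$ on $\mathcal X$, with $\lambda(0)=0$ and $\lambda(x)\ge\|x\|$, such that

$$\Phi(x,u):=\lambda(x)+\|u-\kappa(x)\| \tag{10}$$

is convex on $\mathcal X\times\mathbb R^m$. The next lemma is a form of the constructions in [4, 5].

**Lemma 6.1** *Under Assumption 6.1, a static lifting exists.*

*Proof:* Let $a_j^\top x=b_j$ be the hyperplanes containing the facets of the regions of $\kappa$, and put $\varphi(x):=\sum_j|a_j^\top x-b_j|$. Across each wall of this arrangement, $\nabla\varphi$ has a strictly positive jump in the normal direction.

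There are finitely many walls. Hence, for large $M$, the PWA function $M\varphi-s^\top\kappa$ is convex across every wall, and therefore convex on $\mathcal X$, for all $s\in\{\pm1\}^m$. It follows that

$$M\varphi(x)+\|u-\kappa(x)\|=\max_s\{M\varphi(x)-s^\top\kappa(x)+s^\top u\}$$

is convex. To obtain $\lambda$, subtract from $M\varphi$ an affine minorant that is exact at $0$, and add $\|x\|$. □

Being convex and PWA, $\Phi$ has the form $\max_i(H_xx+H_uu-h)_i$. This formula extends it to a positive definite convex function on $\mathbb R^{n+m}$. Problem (3) with $\ell=\Phi^q$ then reads

$$\min\sum_{k=0}^\infty z_k^{\,q}\quad\text{s.t.}\quad(1),\qquad H_xx_k+H_uu_k\le h+z_k\mathbf 1 . \tag{11}$$

This is a constraint set of the type used in [5], with one scalar auxiliary variable, now imposed at every stage.

**Theorem 6.1** *Under Assumption 6.1, the following are equivalent:*

1. *$\mathcal C=\{0\}$;*
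2. *some static lifting satisfies $\lambda(F(x))\le\rho\lambda(x)$ on $\mathcal X$, with $\rho\in(0,1)$;*
3. *$\kappa$ is optimal for $\Phi^q$, for some static lifting and some integer $q\ge1$.*

*Given a lifting as in 2, let $L,\Lambda,\beta$ be Lipschitz constants of $F$, $\lambda$ and $u\mapsto Bu$. Then 3 holds for every integer $q\ge2$ with $\rho^{q-1}(L+\Lambda\beta)<1$.*

*Proof:* $1\Rightarrow2$. Take $L\ge1$. Choose $r>0$ such that $\mathcal B_r\subseteq\mathcal X$ and $F$ is positively homogeneous on $\mathcal B_r$. Choose $T\ge1$ with $\mathcal C_T\subseteq\mathcal B_{r/2}$. On $\mathcal X$ we have $d_{k+1}(F(x))\le Ld_k(x)$ and $d_0=0$. Thus $U:=\sum_{k=1}^TL^{T-k}d_k$ satisfies

$$U(x)-U(F(x))\ge d_T(x), \tag{12}$$

and $d_T\ge r/2$ outside $\mathcal B_r$.

Near the origin we use gauges of polytopes, as in set-theoretic Lyapunov analysis [18]. Put $\varepsilon:=rL^{-T}/2$, $\mathcal S_0:=\mathcal B_\varepsilon$ and $\mathcal S_{k+1}:=\operatorname{conv}F(\mathcal S_k)$. These polytopes contain $0$ and satisfy

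$$\mathcal S_k\subseteq\mathcal C_k\cap\mathcal B_{\varepsilon L^k}\subseteq\mathcal B_{r/2}.$$

Choose $N\ge1$ with $\mathcal S_N\subseteq\mathcal B_{\varepsilon/4}$, and let $\mathcal P_k:=\mathcal S_k+\mathcal B_{\varepsilon L^{k-N}/4}$ for $0\le k\le N$. Then $\mathcal P_k\subseteq\mathcal B_r$, $F(\mathcal P_k)\subseteq\mathcal P_{k+1}$ for $k<N$, and $\mathcal P_N\subseteq\frac12\mathcal P_0$.

By homogeneity, the gauges $\psi_k$ of $\mathcal P_k$ satisfy $\psi_{k+1}\circ F\le\psi_k$ on $\mathcal B_r$. Also $\psi_N\ge2\psi_0$. Hence $\psi:=\psi_1+\dots+\psi_N$ satisfies

$$\psi(x)-\psi(F(x))\ge\psi_0(x)\ge c\|x\|\quad\text{on }\mathcal B_r$$

for some $c>0$. By (12), the function $W:=\psi+MU$ satisfies $W(x)-W(F(x))\ge c\|x\|$ on all of $\mathcal X$ when $M$ is large.

Add a large multiple of $W$ to any static lifting. The result is a static lifting with $\lambda(x)-\lambda(F(x))\ge\|x\|$. Since $\lambda(x)\le\Lambda\|x\|$, statement 2 follows.

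$2\Rightarrow3$. The function $V(x):=\sum_k\lambda(F^k(x))^q$ is continuous and $V(0)=0$. For $(x,u)\in\mathcal Z$ and $y:=Ax+Bu$, the residual is

$$R(x,u)=(\lambda(x)+e)^q-\lambda(x)^q+\sum_{k\ge0}\big[\lambda(F^k(y))^q-\lambda(F^{k+1}(x))^q\big].$$

We have $|\lambda(F^k(y))-\lambda(F^{k+1}(x))|\le\Lambda L^k\beta e$ and $\lambda(F^{k+1}(x))\le\rho^{k+1}\lambda(x)$. Put $\vartheta:=\rho^{q-1}$. Convexity of $t\mapsto t^q$ bounds the $k$-th bracket from below by $-q\lambda(x)^{q-1}\vartheta^{k+1}\Lambda L^k\beta e$. Therefore

$$R(x,u)\ge e^q+q\lambda(x)^{q-1}e\Big(1-\frac{\Lambda\beta\vartheta}{1-L\vartheta}\Big)\ge e^q .$$

Also $R=0$ when $e=0$, so Lemma 3.1 applies.

The implication $3\Rightarrow1$ follows from Corollary 5.1. □

### 6.2 Linear and Quadratic Costs

Subsection 7.3 shows that the exponent $q$ has no universal bound. The obstruction lies entirely at the origin: when $\mathcal C=\{0\}$, any cost that works locally can be completed by a PWA penalty.

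**Lemma 6.2** *Let Assumption 6.1 hold, $\mathcal C=\{0\}$ and $r>0$. There are a convex PWA function $p\ge0$ on $\mathbb R^{n+m}$, vanishing near the origin, and a Lipschitz function $U$ on $\mathcal X$ with $U(0)=0$, such that*

$$R_1(x,u):=p(x,u)+U(Ax+Bu)-U(x)$$

*is nonnegative on $\mathcal Z$, vanishes at $u=\kappa(x)$, and is at least $e$ when $\|x\|\ge r$.*

*Proof:* Take a static lifting, choose $T\ge1$ with $\lambda<r$ on $\mathcal C_T$, and put $c:=1+\max_{\mathcal X}\lambda$. Define $p_T:=(\Phi-r)_+$ and $U_T:=(\lambda-r)_+$. Then

$$p_T(x,u)-U_T(x)\ge0, \tag{13}$$

with equality at $u=\kappa(x)$. The left side equals $e$ when $\|x\|\ge r$.

We proceed for $k=T-1,\dots,1$. Suppose $U_{k+1}\ge0$ is Lipschitz and vanishes on a relative neighborhood of $\mathcal C_{k+1}$, as $U_T$ does. Choose $M_k,\delta_k>0$ such that

$$|U_{k+1}(Ax+Bu)-U_{k+1}(F(x))|\le M_ke\quad\text{on }\mathcal Z,$$

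and such that $U_{k+1}(F(x))=0$ whenever $d_k(x)<\delta_k$. Define

$$p_k(x,u):=M_k\Big(\Phi(x,u)+\frac{c\,d_k(x)}{\delta_k}-c\Big)_+,\qquad U_k(x):=p_k(x,\kappa(x))+U_{k+1}(F(x)). \tag{14}$$

The function $p_k$ is convex, PWA and zero near the origin. The function $U_k$ is nonnegative, Lipschitz and zero where $d_k<\delta_k/c$. We claim that on $\mathcal Z$

$$p_k(x,u)+U_{k+1}(Ax+Bu)-U_k(x)\ge0, \tag{15}$$

with equality at $u=\kappa(x)$. If $d_k(x)<\delta_k$, the input $\kappa(x)$ minimizes each of the first two terms separately. If $d_k(x)\ge\delta_k$, then $p_k(x,u)-p_k(x,\kappa(x))=M_ke$, which compensates any decrease of the second term. This proves the claim.

Finally, $U_1(Ax+Bu)\ge0$, with equality at $u=\kappa(x)$ because $F(\mathcal X)\subseteq\mathcal C_1$. Adding this inequality to (13) and to all the inequalities (15) proves the lemma, with $p:=\sum_{k=1}^Tp_k$ and $U:=\sum_{k=1}^TU_k$. □

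**Theorem 6.2** *Let Assumption 6.1 hold. Let $\ell_0$ be a real-valued, positive definite convex stage cost for which $\kappa$ is optimal at all points of a neighborhood of the origin. Then $\mathcal C=\{0\}$ if and only if $\kappa$ is optimal for $\ell_0+p$, for some convex PWA function $p\ge0$ vanishing near the origin.*

*Proof:* If such a $p$ exists, Corollary 5.1 gives $\mathcal C=\{0\}$. For the converse we use an exact penalty argument in the spirit of [19].

Let $G(x)$ be the $\ell_0$-cost of the closed loop from $x$. Near the origin, $G$ coincides with a finite convex value function, so it is Lipschitz on a small ball. Some iterate $F^T$ maps $\mathcal X$ into this ball, and

$$G(x)=\sum_{k<T}\ell_0\big(F^k(x),\kappa(F^k(x))\big)+G(F^T(x)).$$

Thus $G$ is Lipschitz on $\mathcal X$, and $G(0)=0$. The residual of $(\ell_0,G)$ is

$$R_0(x,u)=\ell_0(x,u)-\ell_0(x,\kappa(x))+G(Ax+Bu)-G(F(x)).$$

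The subgradients of $\ell_0$ are bounded on the graph of $\kappa$. Hence $R_0\ge-Me$ on $\mathcal Z$ for some $M\ge0$.

Choose $r>0$ such that $\kappa$ is optimal for $\ell_0$ at every $x$ with $\|x\|<r$. At these points $R_0(x,u)>0$ for $u\ne\kappa(x)$, since applying $u$ and then following $\kappa$ gives a different trajectory.

Take $p,U$ from Lemma 6.2. The pair $\big(\ell_0+(M+1)p,\ G+(M+1)U\big)$ has residual $R_0+(M+1)R_1$. It vanishes at $u=\kappa(x)$ and is positive elsewhere on $\mathcal Z$. Lemma 3.1 completes the proof. □

**Corollary 6.1** *Let Assumption 6.1 hold and let $\kappa(x)=Kx$ near the origin. The following are equivalent:*

1. *the closed loop has a convex Lyapunov function;*
2. *$\kappa$ is optimal for a positive definite convex PWA stage cost;*
3. *for some positive definite quadratic form $\ell_0$, matrices $H_x,H_u$ and vector $h>0$, $\kappa$ is the unique optimal law of the soft-constrained LQR problem*

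$$\min\sum_{k=0}^\infty\big(\ell_0(x_k,u_k)+z_k\big)\quad\text{s.t.}\quad(1),\quad H_xx_k+H_uu_k\le h+z_k\mathbf 1,\quad z_k\ge0 . \tag{16}$$

*In 3, one may prescribe any positive definite quadratic form $\ell_0$ whose unconstrained optimal law is $u=Kx$. Let $x^\top Px$ be its unconstrained value function. For all sufficiently large $N$ and all $x_0\in\mathcal X$, problem (16) with horizon $N$ and terminal cost $x_N^\top Px_N$ has the first $N$ closed-loop steps as its unique solution.*

*Proof:* By Corollary 5.1, each of 2 and 3 implies 1, and 1 implies $\mathcal C=\{0\}$. Assume 1. Statement 2 of Theorem 6.1 shows that small initial states remain in the linear region and tend to zero. Hence $A_K:=A+BK$ is Schur stable.

To obtain 2, define the norm $\nu(x):=\sum_k\|A_K^kx\|$, and choose $M$ with $\nu(Bv)<M\|v\|$ for $v\neq0$. For $\ell_0:=\|x\|+M\|u-Kx\|$ and $v:=u-Kx$,

$$\ell_0(x,u)+\nu(Ax+Bu)-\nu(x)\ge M\|v\|-\nu(Bv),$$

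with equality at $v=0$. As in (4), $u=Kx$ is the unique unconstrained optimal law. Thus $\kappa$ is optimal for $\ell_0$ near the origin, and Theorem 6.2 gives 2.

To obtain 3, recall that every stabilizing gain is the LQR gain of some positive definite quadratic form in $(x,u)$ [8, Theorem 4]. For any such form, $\kappa$ is optimal near the origin, so Theorem 6.2 applies. A convex PWA function $p\ge0$ vanishing near the origin has the form $\max\{0,\max_i(H_xx+H_uu-h)_i\}$ with $h>0$. This gives (16).

The last claim follows by the argument used for constrained LQR [20]. Let $V$ be the value function of (16), so that $V(x)\ge x^\top Px$. Choose a neighborhood $\Omega$ of $0$ from which the closed loop stays where $\kappa(x)=Kx$ and $p=0$. On $\Omega$ we have $V(x)=x^\top Px$. Put $\alpha:=\inf\{\ell_0(x,u):x\notin\Omega\}>0$, and let $N>\max_{\mathcal X}V/\alpha$.

The truncated closed loop costs at most $V(x_0)$. Any $N$-step trajectory that costs at most $V(x_0)$ has $x_k\in\Omega$ for some $k<N$. Its cost from time $k$ onward is at least $x_k^\top Px_k=V(x_k)$, with equality only if it follows $u=Kx$. By (4), its total cost is at least $V(x_0)$, with equality only if it also follows $\kappa$ before time $k$. □

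The construction is summarized in Algorithm 1.

**Algorithm 1** Equivalent soft-constrained LQR problem

*Input:* A law satisfying the assumptions and statement 1 of Corollary 6.1, and a positive definite quadratic form $\ell_0$ with LQR gain $K$.
*Output:* The data $H_x,H_u,h$ of (16).

1. Construct a static lifting $\lambda$ and the function $\Phi$ by Lemma 6.1.
2. Choose $r>0$ such that the LQR trajectories from $\mathcal B_r$ stay in the region where $\kappa(x)=Kx$.
3. Compute the polytopes $\mathcal C_1,\dots,\mathcal C_T$ in (2), stopping when $\lambda<r$ on $\mathcal C_T$.
4. Set $p_T:=(\Phi-r)_+$ and compute $p_{T-1},\dots,p_1$ by (14).
5. With $M$ as in the proof of Theorem 6.2, read $H_x,H_u,h$ from the affine pieces of $(M+1)\sum_kp_k$.

*Remark 6.1* Consider linear model predictive control with a positive definite quadratic cost and polytopic constraints containing the origin in their interior. Under the usual terminal conditions [2], the finite-horizon value function is a convex Lyapunov function on the feasible set. The receding-horizon law is PWA and linear near the origin [1]. By Corollary 6.1, it is therefore exactly infinite-horizon optimal for a problem (16). The modified stage cost in the classical inverse optimality argument [10] involves a difference of value functions and need not be convex.

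## 7 Illustrative Examples

### 7.1 A Non-Monotone Optimal Law

Let $x_{k+1}=u_k$, $\mathcal X=[-4,4]$ and $\kappa(x)=(1-|x-3|)_+$. Then $\mathcal C_1=[0,1]$ and $\mathcal C_2=\{0\}$, so Corollary 6.1 applies. An explicit cost is $\ell=x^2+u^2+p$, where

$$p(x,u)=4\Big(x-2+\max\{2(x-2)_+-u,\ 4(x-3)_++u\}\Big)_+ .$$

To verify this, note that on $\mathcal X$ the inner maximum equals $(x-2)_++2(x-3)_++|u-\kappa(x)|$. Put $V(x):=x^2+2\kappa(x)^2+p(x,\kappa(x))$. Then $V(x)\ge x^2$, with equality for $x\le2$. The residual vanishes at $u=\kappa(x)$, and

$$R(x,u)\ge2u^2-2\kappa(x)^2+p(x,u)-p(x,\kappa(x))\ge2(u-\kappa(x))^2 .$$

For $x\le2$, the last inequality holds because $\kappa(x)=p(x,0)=0$. For $x\ge2$, it holds because the difference of penalties is $4|u-\kappa(x)|$ and $0\le\kappa\le1$.

### 7.2 A Deadbeat Law That Is Never Optimal

Consider

$$A=\begin{bmatrix}0&1\\0&0\end{bmatrix},\quad B=\begin{bmatrix}0\\1\end{bmatrix},\quad \mathcal X=[-5,5]^2,\quad \kappa(x)=\big(4-8\|x-w\|_\infty\big)_+,\quad w=(2,1).$$

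The closed loop is $F(x_1,x_2)=(x_2,\kappa(x))$. If $\kappa(x)=0$, then $F^2(x)=0$. If $\kappa(x)>0$, then $x_2<3/2$, so $\kappa(F(x))=0$. Thus $F^3=0$. This PWA law is linear near the origin and brings every state to rest in three steps.

The orbit of $w$ is $w\mapsto(1,4)\mapsto(4,0)\mapsto0$. The triangle $\mathcal S:=\operatorname{conv}\{F(w),F^2(w),F^3(w)\}$ contains $w$ in its interior, since

$$w=\tfrac14(1,4)+\tfrac7{16}(4,0)+\tfrac5{16}(0,0).$$

Hence $\mathcal S\subseteq\operatorname{conv}F(\mathcal S)$, and $\mathcal S\subseteq\mathcal C$ by Proposition 2.1. The law vanishes at the vertices of $\mathcal S$, whereas $\kappa(w)=4$. By Theorem 5.1, it is optimal for no convex stage cost, although it has a horizon-two representation by [5].

The same argument applies to every control law sufficiently close to $\kappa$ in the uniform norm, using its own first three iterates of $w$. Thus $\kappa$ is not even a uniform limit of optimal laws.

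### 7.3 Laws That Require a Large Exponent

Let $x_{k+1}=u_k$ and $\mathcal X=[-1,1]^2$. Let $\gamma:\mathbb R/4\mathbb Z\to\partial\mathcal X$ traverse the boundary, one side affinely on each interval $[j,j+1]$, with $\gamma(0)=(1,1)$. For an integer $d\ge2$, define

$$\kappa(r\gamma(t)):=\tfrac r2\,\gamma(d\cdot t),\qquad 0\le r\le1 .$$

This law is continuous and linear on each of $4d$ triangles. It halves $\|x\|_\infty$, so Theorem 6.1 applies.

Suppose $\kappa$ is optimal for a convex stage cost $\ell$ with value function $V$. Put $a:=\frac12\gamma(0)$ and $b_k:=\frac12\gamma(2d^{-k})$. Then $\|a-b_k\|=O(d^{-k})$, while

$$F^k(a)=-F^k(b_k)=v_k:=2^{-k-1}(1,1).$$

The average of the two closed-loop trajectories reaches the origin at time $k$ and can remain there at no cost. Therefore

$$V(v_k)+V(-v_k)\le V(a)+V(b_k)-2V\big(\tfrac{a+b_k}2\big)=O(d^{-k}),$$

where the last estimate holds because $V$ is Lipschitz on $\frac12\mathcal X$. In particular, $\ell(v_k,v_k/2)=O(d^{-k})$.

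For $\ell=\Phi^q$, the left side is at least $\|v_k\|^q=2^{-kq}$, so $q\ge\log_2d$. Likewise, a positive definite PWA or piecewise quadratic cost with finitely many polyhedral pieces is at least $c\,4^{-k}$ at these points, for some $c>0$. No such convex cost makes $\kappa$ optimal when $d\ge5$. The assumption of linearity near the origin therefore cannot be dropped from Corollary 6.1.

## 8 Conclusions

This article characterizes the Lipschitz control laws of a discrete-time linear system on a polytope that are uniquely optimal for a nonnegative, undiscounted convex cost: they are the laws that are affine on their convex core. For regulation with a positive definite cost, the condition is the existence of a convex Lyapunov function, and the same equivalence holds in continuous time when the origin is interior. In discrete time, PWA laws that have such a Lyapunov function and are linear near an interior origin are exactly soft-constrained linear quadratic regulators, with one slack variable per stage.

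The constructed costs couple the state and the input, and no bound is claimed on their number of pieces or the size of their coefficients. The characterization for separable costs remains open, as does the local question of which PWA laws that are nonlinear at the origin admit a convex PWA or piecewise quadratic cost.
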